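# How Far Can a Score Guide Worker Self-Selection? Tight Regret Bounds for Greedy Recommendations in Tullock Contests

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing platform can recommend contests by ranking its workers and sending each in turn to the contest that currently pays them best. This is the GRAF framework of Thach, Chan, Parkes and Lakhani, who search for good ranking scores with a language model. We determine how much any such search can guarantee.

For arbitrary worker- and contest-specific values, we give a simple score under which none of the $n$ workers can multiply their utility by more than $n^2$ by switching contests. For every $\beta>1$, fewer than $n/(\beta-1)$ workers can multiply it by more than $\beta^2$. Both bounds are asymptotically optimal among all scores, including their leading constants. In particular, a game with three contests can have a pure equilibrium while every ranking leaves some worker a factor $(1-o(1))n^2$. It is also NP-hard to distinguish games that have a zero-regret score from games where every score leaves a factor $(1-\varepsilon)n^2$. We complement these results with guarantees for bounded values.

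## 1 Introduction

Workers on a crowdsourcing platform decide for themselves where to compete, so a recommendation is useful only if a worker cannot do much better by ignoring it. Thach et al. [1] study this problem in the game of *self-selection in Tullock contests* (SSTC). Their framework, GRAF, sorts workers by a score and commits each to a best response against those already placed. Their second framework, LLMScore, evolves programs that compute the score.

In this design, all of the optimization goes into the order of the workers. The outcomes that some order can produce therefore limit every scoring program, however it is found. This raises the following question.

> *How low a regret can the best score guarantee, and can such a score be computed?*

Regret scales with the prizes, so we measure it relative to the worker's own utility. A worker's *regret factor* is the best utility they could obtain, with everyone else's selection fixed, divided by the utility they receive.

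**Existing Efforts and Their Limits.** If production and costs are linear, and each worker values all contests equally and selects one, sorting by value gives zero regret [1]. For contest-specific values, the evidence in [1] is experimental. In congestion games, greedy entry is known to find equilibria in some classes and to miss them in others [5, 6]. We know of no earlier upper or lower bound on the regret factor of the best order in SSTC with contest-specific values.

**Our Approach.** A worker placed by GRAF can be hurt only by later entrants to the same contest. We choose the order so that later entrants are always weaker, and we bound their combined effect. For the converse, we use a contest with one dominant participant. A slightly stronger underdog earns almost the same there as a weaker one, yet drives the weaker one out completely. Greedy choices cannot anticipate this.

**Contributions.**

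1. We give a score, *Largest Utility First* (LUF), with regret factor at most $n^2$ for every worker and at most $\beta^2$ for all but a $1/(\beta-1)$ fraction (Theorem 2).
2. We show that no score improves asymptotically on either bound, even in games that have an equilibrium (Theorem 3).
3. Unless P = NP, no polynomial-time scoring program guarantees $(1-\varepsilon)n^2$, even on games that have a zero-regret score (Theorem 4).
4. For bounded values, we show that some score reaches any equilibrium with a sufficient constant margin (Theorem 5), and that two contests admit a constant regret factor (Theorem 6).

**Outline.** Section 2 sets up the model, and Section 3 analyzes LUF. Section 4 gives the limits on all scores, and Section 5 treats bounded values. Sections 6 and 7 cover related work and open questions. Full proofs follow the references.

## 2 Preliminaries

### 2.1 Tullock Contest

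A contest has a set $S$ of participants with values $v_i>0$. Effort $e$ produces $qe^r$ and costs $ce^d$, and each participant wins with probability proportional to production. We call this probability the participant's *share*. A participant with a positive share is *active*. Let $\rho=r/d$ and $\gamma=1/\rho-1$.

**Theorem 1 ([9, 10, 11]).** *If $\rho\le1$ and $|S|\ge2$, the contest has a unique pure equilibrium. Its shares $x_i$ sum to one and, for some level $E=E(S)>0$, satisfy*

$$x_i=(1-E/v_i)_+\ \text{ if }\rho=1,\qquad v_i(1-x_i)=Ex_i^{\gamma}\ \text{ if }\rho<1.$$

*Participant $i$ has utility $v_ix_i(1-\rho+\rho x_i)$.*

These formulas restate the first-order condition that $i$ spends $\rho v_ix_i(1-x_i)$. As in [1], a lone participant wins without effort. We set $E(S)=0$ for $|S|\le1$.

We use the following consequences freely.

- Adding a participant or raising a value weakly raises the level, so it weakly lowers everyone else's share.
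- Hence a participant's share is nondecreasing in their own value.
- An inactive participant has no effect on the others.
- If $\rho=1$, utility equals $(v_i-E)_+^2/v_i$. With $p\geq2$ active participants, $E=(p-1)/\sum_{i\text{ active}}v_i^{-1}$, which is below the second-highest value.

### 2.2 Self-Selection in Tullock Contests

There are $n$ workers and $m$ contests, and worker $i$ has value $v_{ij}>0$ for contest $j$. Each worker selects one contest, and each contest then plays its equilibrium. The parameters $q,r,c,d$ may depend on the contest but not on the worker, and we assume $\rho_j\le1$. The game is *linear* if all these parameters equal 1, which is the setting SSTC 1 of [1]. Section 4.3 considers multiple selections and worker-specific costs.

Let $U_{ij}(S)$ be the utility of $i$ in contest $j$ when the participants are $S\cup\{i\}$. In an outcome, $C(j)$ is the set of workers in contest $j$ and $u_i$ is the utility of $i$. The regret of $i$ is

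$$\mathrm{rgt}_i=\max_j U_{ij}(C(j))-u_i.$$

An outcome is a *pure-strategy Nash equilibrium* (PSNE) if all regrets vanish.

### 2.3 Scores and Regret Factors

Given a score vector $\sigma\in\mathbb R^n$, GRAF starts from empty contests and processes the workers in decreasing order of score. Worker $i$ joins a contest maximizing the *entry utility* $U_{ij}(C(j))$, evaluated at the current sets $C(j)$. Ties between contests are broken by any fixed rule.

**Definition 1.** The *regret factor* of worker $i$ is $\alpha_i=1+\mathrm{rgt}_i/u_i$. If $u_i=0$, we set $\alpha_i=1$ when $\mathrm{rgt}_i=0$, and $\alpha_i=\infty$ otherwise.

## 3 LUF: A Score with Guarantees for Arbitrary Values

LUF simulates GRAF and always lets the worker with the most attractive remaining option move next.

> **Algorithm 1: Largest Utility First**
>
> 1. Start with all contests empty.
> 2. For $t=1,\dots,n$:
>    - Choose an unplaced worker $i$ maximizing $\max_jU_{ij}(C(j))$.
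>    - Set $\sigma_i=n-t$ and place $i$ as GRAF would.
> 3. Return $\sigma$.

This takes $O(n^2m)$ utility evaluations, and hence polynomial time in linear games. When a linear game has $v_{ij}=v_i$, LUF sorts the active workers by value, so it extends the zero-regret score of [1].

**Theorem 2.** *GRAF with the LUF score has the following properties.*

*(a) Every worker has regret factor at most $n^2$.*

*(b) For every $\beta>1$, fewer than $n/(\beta-1)$ workers have regret factor above $\beta^2$.*

*If $\rho_j\le\rho<1$ for all $j$, the factors $n^2$ and $\beta^2$ can be replaced by $n/(1-\rho)$ and $\beta/(1-\rho)$.*

For example, more than half of the workers have regret factor at most 9 in every game.

*Proof Sketch.* A worker's regret factor is at most their entry utility divided by their final utility. Fix a contest, and number the workers who enter it with positive utility $1,\dots,p$ in order of entry. Let $x_t$ be the share of worker $t$ on entry, and let $y_t$ be the final share. The theorem follows from two claims.

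**Claim 1.** *The values of workers $1,\dots,p$ for this contest are nonincreasing, and $y_1\ge\dots\ge y_p>0$.*

**Claim 2.** *If $p\ge2$, then*

$$\frac{x_t}{y_t}\le1+\frac{p-t}{W_t},\qquad\text{where}\quad W_t=\sum_{s\le t}\frac{1-y_s}{1-y_t}.$$

Thus only early entrants can lose a large fraction of their share. ∎

## 4 Limits of Every Score

### 4.1 Matching Lower Bounds

**Theorem 3.** *(a) For every $n\ge6$, there is a linear game with three contests that has a PSNE, but in which every score leaves some worker with regret factor above $(n-4)^2-1$.*

*(b) For every $\beta>1$, there are arbitrarily large linear games that have a PSNE, but in which every score leaves at least $n/(\beta+6)$ workers with regret factor above $\beta^2$.*

*Proof Sketch.* The game has one giant, two guards and juniors $b_0,\dots,b_K$. In the table below, $V\gg T>w_0>\dots>w_K$, the number $\delta$ is small, and a dash is a negligible value.

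| Worker | Gate | Trap | Pool |
|---|---|---|---|
| Giant | $V$ | – | – |
| Each guard | $3T$ | $2T$ | – |
| $b_0$ | $w_0$ | $T$ | $1+\delta$ |
| $b_s$, $s\ge1$ | $w_s$ | $T$ | $1$ |

A junior who faces only the giant in the gate earns strictly between $1$ and $1+\delta$, and drives out any weaker junior. The PSNE puts the giant and $b_0$ in the gate, the guards in the trap, and everyone else in the pool.

To avoid a large regret factor, the giant must move before the guards, and a guard must move before the juniors. If the first junior to move is $b_0$, then $b_0$ picks the pool. If it is any other junior, that junior picks the gate, and $b_0$ cannot follow without leaving them with nothing. Either way, $b_0$ ends in the pool with utility about $1/K^2$ and could earn more than $1$ in the gate. ∎

### 4.2 Hardness of Finding a Good Score

One might hope that a scoring program can find a good order whenever one exists. The full worst-case gap is in fact hard to detect.

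**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Given a linear game and one of its PSNEs, it is NP-hard to distinguish between the following cases:*

- *Some score makes GRAF return a PSNE.*
- *Every score leaves some worker with regret factor above $(1-\varepsilon)n^2$.*

*Proof Sketch.* We replace the giant by many giants, who divide a set of contests by serial dictatorship. The obstruction above disappears exactly when one marked giant takes the gate. Deciding whether this can happen is NP-complete [12]. ∎

### 4.3 General SSTC

The model of [1] also allows worker-specific costs and multiple selections. With multiple selections, GRAF makes repeated passes in the same order, adding one contest per worker per pass until demands are met, and utilities add across contests. Theorem 2 extends to neither setting.

**Proposition 1.** *There are three-worker games with a PSNE of each of the following kinds.*

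*(a) The game is linear, each worker selects at most two contests, and every score leaves an infinite regret factor.*

*(b) Each worker selects one contest, values lie in $[5,20]$, and costs are linear and worker-specific. Every score leaves some worker with utility arbitrarily close to $0$ and regret arbitrarily close to $20$.*

## 5 Scores under Bounded Values

The values in Theorem 3(a) span a polynomially large ratio, while the experiments of [1] use values in $[5,20]$. We now consider linear games with such bounded values.

### 5.1 Remaining Obstacles

Call a score *local* if $\sigma_i$ is a fixed function of worker $i$'s own values, with ties broken by index. In linear games, every handcrafted score in [1] gives an order of this kind.

**Proposition 2.** *Consider linear games with values in $[5,20]$.*

*(a) Every local score leaves an infinite regret factor in some game with three contests.*

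*(b) There are games with two contests and a PSNE in which every score leaves a regret factor of at least $1.7-o(1)$ as $n\to\infty$.*

### 5.2 Guarantees Independent of the Number of Workers

After scaling, let all values lie in $[1,\kappa]$, where $\kappa\ge2$.

**Theorem 5.** *Suppose that, in some PSNE, every worker earns at least $60\kappa^2$ times what they would earn in any other contest. Then some score makes GRAF return this PSNE, up to the placement of inactive workers.*

The PSNE in Theorem 3(a) has a margin of $(n-4)^2-1$. An unreachable equilibrium with so large a margin therefore requires a value ratio that grows with $n$.

**Theorem 6.** *With two contests, some score gives every worker regret factor at most $(2\kappa)^8$.*

Both scores are constructed explicitly in the proofs.

## 6 Related Work

**Self-Selection in Tullock Contests.** Bernergård and Wärneryd [3] and Cohen et al. [4] study contest selection when contestants agree on the value of each prize. Chan et al. [2] study the price of anarchy of SSTC. The model, GRAF and the problem of designing scores are due to Thach et al. [1]. The table compares the guarantees for GRAF.

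| Setting | Worst-case regret factor of the best score | Source |
|---|---|---|
| Linear, $v_{ij}=v_i$ | $1$ | [1] |
| Linear, arbitrary values, $m\geq3$ | $(1-o(1))n^2$ | Theorems 2 and 3 |
| $\rho_j\le\rho<1$, arbitrary values | At most $n/(1-\rho)$ | Theorem 2 |
| Linear, $m=2$, value ratio $\kappa$ | At most $(2\kappa)^8$ | Theorem 6 |
| Multiple selections or worker-specific costs | Unbounded for $n=3$ | Proposition 1 |

**Greedy Entry in Games.** Fotakis et al. [5] study greedy best response in network congestion games. Kuniavsky and Smorodinsky [6] characterize the symmetric congestion game forms whose greedy outcomes are exactly their equilibria, and give a game where the two sets are disjoint. Feldman et al. [7] study how the order of moves affects the equilibrium reached when players may move repeatedly. Our question concerns the distance from equilibrium when heterogeneous players move once.

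The rule behind LUF is an analogue of the min-min scheduling heuristic [8]. The rule behind Theorem 6 resembles Vogel's heuristic for transportation problems. Our contribution is their analysis in SSTC.

**Serial Dictatorship.** Our reduction starts from the hardness result of Saban and Sethuraman [12]. Proposition 1(b) adapts the classical conflict between stability and efficiency in priority-based matching [13, 14]. That example needs priorities that are unrelated to values. In Theorem 3, a single number determines both a worker's strength in a contest and their taste for it.

## 7 Conclusion

In linear SSTC, the best score guarantees a regret factor of $(1-o(1))n^2$, and it can keep all but about a $1/\beta$ fraction of workers within a factor $\beta^2$. LUF attains both bounds. A learned score may do better on a particular distribution of games, but it cannot asymptotically improve either worst-case guarantee.

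**Limitations and Future Work.** Our tight bounds concern relative regret. In Theorem 3, the unavoidable additive regret is small compared with the largest value. We make no claim about overall effort, and we do not know whether our bounds are tight for $\rho<1$. The main open question is whether bounded values allow a constant regret factor with three or more contests.

## A Supplementary Material: Missing Proofs

### Proof for Theorem 2

Entry utilities only decrease as contests fill. Once the largest one is zero, all remaining workers are inactive everywhere, have zero regret and affect nobody. We may ignore them.

Any other worker earns from a final deviation at most what that contest offered at their turn, which is at most the entry utility they chose. In the notation of Section 3, worker $t$ of contest $j$ has $x_t\ge y_t$ and therefore

$$\alpha_t\le\frac{x_t(1-\rho_j+\rho_jx_t)}{y_t(1-\rho_j+\rho_jy_t)}\le\left(\frac{x_t}{y_t}\right)^2.\tag{1}$$

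Claim 1 shows that the denominators are positive. If $\rho_j\le\rho<1$, the middle expression is also at most $(x_t/y_t)/(1-\rho)$.

*Proof of Claim 1.* When $t$ enters, an unplaced worker with a higher value for this contest would have a strictly higher entry utility. This would contradict the choice made by LUF. So the values, and hence the final shares, are nonincreasing. Finally, $y_p=x_p>0$. ∎

*Proof of Claim 2.* For $s\le t$, let $x_{s,t}$ be the share of $s$ just after $t$ enters. We first show that

$$\frac{1-x_{s,t}}{1-y_s}\le\frac{1-x_t}{1-y_t}.\tag{2}$$

This is trivial for $s=t$. For $s<t$, raise $E$ continuously from its positive value just after $t$ enters to its final value. By Claim 1, both shares remain positive, and the share of $s$ is at least that of $t$ throughout. By Theorem 1, each share satisfies

$$\frac{d\log(1-x)}{d\log E}=\frac1{1+\gamma(1-x)/x}.$$

The right side is nondecreasing in $x$, so integration gives (2).

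Rewrite (2) as $x_{s,t}-y_s\ge(x_t-y_t)(1-y_s)/(1-y_t)$ and sum over $s\le t$:

$$(x_t-y_t)W_t\le1-\sum_{s\le t}y_s=\sum_{s>t}y_s\le(p-t)y_t.\qquad∎$$

If $p=1$, then $x_1=y_1$. Otherwise $W_t\ge1$, so Claim 2 gives $x_t/y_t\le p$. With (1), this proves (a).

For (b), call $s$ *bad* if $x_s/y_s>\beta$. A bad worker has $y_s<1/\beta$. Suppose the contest has $b\ge1$ bad workers, and let $t$ be the last of them. Then $t\ge b$ and $W_t\ge b(1-1/\beta)$. Claim 2 gives

$$\beta-1<\frac{p-b}{b(1-1/\beta)},$$

which rearranges to $p>b(\beta-1+1/\beta)$. Summing over contests and applying (1) proves (b). The bounds for $\rho<1$ follow in the same way. ∎

### Proofs for Theorems 3 and 4

Both theorems use one construction. A *house allocation instance* has $g$ agents with strict rankings of $g$ houses. In *serial dictatorship*, the agents move in some order and each takes their favorite remaining house. It is NP-complete to decide whether some order gives a specified house $o$ to a specified agent $i^*$ [12].

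**Construction.** Take an instance with a marked house $o$ and at most one marked agent $i^*$. For an integer $K\ge2$, set

$$L=200gK^4,\quad V=(L+2K+1)^3,\quad T=\frac{2V}{L},\quad w_s=\frac{V}{L+2s},\quad 1+\delta=\frac V{L^3}.$$

Then $\delta\le4(2K+1)/L\le1/(20K^3)$ and $T>w_0>1+\delta$.

The contests are the houses, the trap and the pool. The house $o$ is the gate. The workers are the $g$ agents, whom we call giants, two guards, and juniors $b_0,\dots,b_K$. Thus $n=g+K+3$.

Guards and juniors have the values in the table of Section 4.1. Writing $\mathrm{rk}_i$ for rank, with 1 the best, giant $i$ values house $h$ at

$$V\left(1+\frac{\mathrm{rk}_i(o)-\mathrm{rk}_i(h)}{10g}\right),$$

multiplied by $0.9$ if $i=i^*$. All unspecified values are $1/L$. We record five facts.

**(F1) Negligible options are never chosen.** Even if everyone joins the trap, its level is $T$, so a guard earns at least $T/2$ there. Even if everyone joins the pool, its level is $K/(K+(1+\delta)^{-1})\le K/(K+1/2)$. A junior therefore earns at least $(2K+1)^{-2}>1/L$ there. So no guard or junior selects a contest that they value at $1/L$.

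**(F2) Giants follow serial dictatorship.** A giant's house values lie in $(0.81V,1.1V)$ and differ from one another by at least $0.09V/g$. In a house with no other giant, the level is at most $3T$. The giant's utility there is thus within $6T<0.004V/g$ of their value, and exceeds $0.8V$. In a house with another giant, it is at most $1.1V(1.1/1.91)^2<0.4V$. So each giant takes their favorite house among those without a giant. The gate ends with exactly one giant, whose value for it is $V$, or $0.9V$ in the case of $i^*$.

**(F3) Guards do badly in the gate.** Against a giant, a guard earns at most

$$\frac{(3T)^3}{(0.9V)^2}<\frac{134\,T}{L^2}<\frac{T}{2K^2}.$$

**(F4) Juniors exclude one another from the gate.** If the gate contains a giant and $b_s$, its level is at least $(1/(0.9V)+1/w_s)^{-1}\ge w_{s+1}$. Every junior of higher index then earns zero there. Against a giant of value $V$ alone, $b_s$ earns

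$$h_s=\frac{V}{(L+2s)(L+2s+1)^2}\in(1,1+\delta).$$

Juniors also earn zero in the trap when both guards are present.

**(F5) The pool pays little.** With at least $K-1$ other juniors in the pool, the share of $b_0$ is at most

$$\frac{1+(K-1)\delta}{K+(K-1)\delta}\le\frac{1+K\delta}{K}.$$

The reciprocal of $b_0$'s utility is then at least $K^2(1+K\delta)^{-3}\ge K^2-3K^3\delta>K^2-1$.

**Lemma 1.** *The game has the following properties.*

*(i) Match giants to houses arbitrarily, and put the guards in the trap, $b_0$ in the gate and the other juniors in the pool. This outcome is a PSNE.*

*(ii) If GRAF puts an unmarked giant in the gate, some regret factor exceeds $K^2-1$.*

*(iii) If some serial dictatorship gives $o$ to $i^*$, then some score makes GRAF return a PSNE.*

*Proof.* (i) Giants cannot gain by (F2), and guards cannot gain by (F1) and (F3). Junior $b_0$ earns at least $h_0>1$ and cannot gain by (F4) and (F5). The other juniors cannot gain by (F1) and (F4).

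(ii) Suppose all regret factors are at most $K^2-1$. By (F1) and (F3), both guards are in the trap. Every junior has positive utility, since the pool always offers some. By (F4), no junior is in the trap and at most one is in the gate.

Let $b$ be the first junior to move. An empty trap would have been $b$'s unique best response, so a guard moved earlier. An empty gate would have been the first guard's unique best response, so the gate's giant moved earlier still. Hence $b$ finds the giant alone in the gate, and finds the pool empty.

If $b=b_0$, then $b$ chooses the pool, because $1+\delta>h_0$. If $b=b_s$ with $s\ge1$, then $b$ chooses the gate, because $h_s>1$. In that case $b_0$ must also end in the pool, since the gate holds at most one junior.

In both cases, $b_0$ shares the pool with at least $K-1$ juniors and earns less than $1/(K^2-1)$ by (F5). By (F4), switching to the gate would earn $h_0>1$. This is a contradiction.

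(iii) Place the giants in the given order, then the guards, then $b_0$, then the other juniors. The guards choose the trap by (F1) and (F3). The gate now offers $b_0$

$$h_0\left(\frac{L+1}{0.9L+1}\right)^2>1.2>1+\delta,$$

so $b_0$ enters it. The others choose the pool by (F1) and (F4). The outcome is a PSNE by (i). ∎

*Proof of Theorem 3.* For (a), take $g=1$, no marked agent and $K=n-4$, and apply Lemma 1(i) and (ii).

For (b), take $K=\lfloor\beta\rfloor+2$ and any number of disjoint copies of that game, with value $1/L$ across copies. Facts (F1)–(F5) still hold, and no worker selects or prefers a contest in another copy. The proof of Lemma 1 therefore applies to each copy. Each has $K+4\le\beta+6$ workers, at least one of whom has regret factor above $K^2-1>\beta^2$. ∎

*Proof of Theorem 4.* Given an instance with marked $o$ and $i^*$, take $K=\lceil3(g+3)/\varepsilon\rceil$. Then $K\ge(1-\varepsilon/3)n$ and $\varepsilon n^2\ge3$, so $K^2-1\ge(1-\varepsilon)n^2$. The game and a PSNE from Lemma 1(i) can be written down in polynomial time.

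If some order gives $o$ to $i^*$, Lemma 1(iii) gives the first case. Otherwise, (F2) and Lemma 1(ii) give the second. ∎

### Proof for Proposition 1

(a) Two workers have values $(18,20,1,1)$ and $(18,1,20,1)$, and each selects two contests. The third has values $(9,1,1,8)$ and selects one.

In the first pass they take their distinct favorites, whatever the order. In the second pass, the first two workers both join contest 1, with entry utilities $8$ and $4.5$. Its level becomes $9$, so the third worker earns zero, while contest 4 offers $8$. Moving that worker to contest 4 gives a PSNE.

(b) Fix a small $\varepsilon>0$. Worker 1 has values $(20-\varepsilon,20,20-2\varepsilon)$, and workers 2 and 3 have values $(20,20-\varepsilon,20-2\varepsilon)$. The priority order is $1,3,2$ in contest 1 and $2,1,3$ in the other contests. In each contest, the unit costs are $\eta^2,\eta,1$ in priority order, and production is linear.

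Shares are given by Theorem 1 with values $v_{ij}/c_{ij}$, and utility is $v_{ij}$ times the squared share. As $\eta\to0$, the highest-priority participant earns their value minus $o(1)$, and the others earn $o(1)$. For small $\eta$, putting worker $i$ in contest $i$ for every $i$ is therefore a PSNE.

Suppose GRAF puts the workers in distinct contests. Neither worker 1 nor worker 2 chooses contest 3, since each has top priority in a contest they prefer. So worker 3 chooses it. This requires worker 1 to be in contest 1, and so worker 2 is in contest 2. But then nobody has their favorite contest, which is impossible for the first mover.

Hence two workers share a contest and some contest is empty. One of them earns $o(1)$ and could earn at least $20-2\varepsilon$. ∎

### Proofs for Section 5

**Lemma 2.** *Let $\kappa\ge2$, and fix incumbents $S$ of a linear contest with values in $[1,\kappa]$. Let $Z_S(\theta)$ be the square root of the utility of an entrant with value $\theta^2$. This function is continuous, nondecreasing, and positive exactly when $\theta^2>E(S)$. Moreover:*

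*(a) Its slope is at most $2$.*

*(b) Its slope is at least $1/\kappa$ wherever $Z_S>0$ and $\theta^2\ge1/2$.*

*(c) If $\theta\ge1$, then $Z_S(\theta)\ge(\theta-\sqrt{E(S)})_+/(1+\kappa)$.*

*Proof.* The opening assertions follow from Theorem 1. If $S$ is empty, then $Z_S(\theta)=\theta$ and all parts hold.

Otherwise, suppose the entrant has share $x>0$ against $t$ active incumbents, whose reciprocal values sum to $\Gamma$. Then $1-x=t/(\theta^2\Gamma+1)$ and $Z_S=\theta x$. Away from finitely many breakpoints,

$$Z_S'=x+2(1-x)\left(1-\frac{1-x}{t}\right).\tag{3}$$

This is at most $2$, and it is at least $1$ when $t\ge2$. When $t=1$, it equals $x(3-2x)$, and $\theta^2\ge1/2$ gives $x\ge1/(1+2\kappa)\ge2/(5\kappa)$. The concave function $x(3-2x)$ is at least $1/\kappa$ at both $2/(5\kappa)$ and $1$. This proves (a) and (b).

For (c), if $|S|\ge2$, then $E(S)\ge1/2$ and we integrate (b). If $|S|=1$, the entrant's share is at least $1/(1+\kappa)$. ∎

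**Proof for Proposition 2.** (a) Consider the value vectors $A=(12,8,5)$ and $B=(8,12,5)$. By exchanging the roles of contests 1 and 2 if necessary, assume that $A$ scores at least as high as $B$. Take $k$ workers of each of the types $A$, $B$ and $H=(18,5,5)$, indexed in that order. All $A$ workers move before all $B$ workers.

Some $A$ worker enters contest 1 or 2. Otherwise, the third of them would accept at most $5/9$ in contest 3, while contest 2 contains only $H$ workers and offers at least $9/8$.

Some contest receives at least $k/3$ workers of type $H$, and the last of these has entry utility $O(1/k^2)$. Contest 1 offered that worker no more. By Lemma 2(c), after scaling, the final level of contest 1 is at least $18-o(1)$. The same argument for type $B$ shows that contest 2 ends at level at least $12-o(1)$.

For large $k$, an $A$ worker in contest 1 or 2 thus earns zero. Contest 3 always offers positive utility, since all its values are equal.

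(b) Take two workers of type $A=(10,17)$ and $k\ge5$ of type $B=(5,12)$. Against $t$ workers of type $B$ in contest 2, an $A$ worker earns

$$f(t)=17\left(\frac{5t+12}{17t+12}\right)^2.$$

This decreases to $25/17$, with $f(4)=2.72$ and $f(5)<2.5$. If both $A$ workers are in contest 1, each earns $2.5$ and a $B$ worker would earn zero there. So putting type $A$ in contest 1 and type $B$ in contest 2 is a PSNE.

GRAF cannot return this outcome. Until the second $A$ worker arrives, contest 1 offers a $B$ worker at least $5/9>12/25$. So at most four $B$ workers precede the second $A$ worker, who then prefers contest 2.

Any other outcome with both $A$ workers in contest 1 has a $B$ worker there with infinite regret factor. It remains to consider outcomes with an $A$ worker in contest 2. That worker could earn at least $2.5$ in contest 1.

Let $k_j$ be the number of $B$ workers in contest $j$. If $k_1>0$, the last of them to enter contest 1 accepted at most $5/k_1^2$. Even with both $A$ workers present, contest 2 offered at least $12\,(7/(17k_2+41))^2$. Hence $k_1=O(k_2+1)$, so $k_2\to\infty$ with $k$. The regret factor is at least $2.5/f(k_2)=1.7-o(1)$. ∎

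**Proof for Theorem 5.** Let $E_j$ be the equilibrium level of contest $j$, and put $d_{ij}=(\sqrt{v_{ij}}-\sqrt{E_j})_+$. We place the active workers in their equilibrium contests one at a time.

If contest $j$ currently holds $S_j$, define its *gap* as $g_j=Z_{S_j}(\sqrt{E_j})$. The gap is zero once all its active members are placed. Among the unfinished contests, choose one, $j$, with the largest gap. Let $i$ be its unplaced active member of lowest value. We show that $j$ is the unique best response of $i$.

First, $Z_{S_j}$ has slope at least $7/9$ between $\sqrt{E_j}$ and $\sqrt{v_{ij}}$. All incumbents stay active on this range, since the level is at most $E_j$. By (3), the slope is therefore at least $1$ unless $|S_j|=1$. In that case the incumbent is the weakest of at least two active members, so its value is at most $2E_j$. Then $x\ge1/3$, and $x(3-2x)\ge7/9$.

Since $\sqrt{u_i}\le2d_{ij}$, we obtain

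$$\sqrt{U_{ij}(S_j)}\ge g_j+\tfrac7{18}\sqrt{u_i}.$$

For any other contest $k$, Lemma 2(a) and (c) give

$$\sqrt{U_{ik}(S_k)}\le g_k+2d_{ik}\le g_j+3\kappa\sqrt{U_{ik}(C(k))}\le g_j+\frac{3}{\sqrt{60}}\sqrt{u_i},$$

where $C(k)$ is the equilibrium set. As $3/\sqrt{60}<7/18$, worker $i$ strictly prefers $j$.

The inactive workers move last. They are inactive in every contest, so their choices change nothing. ∎

**Proof for Theorem 6.** Let $\lambda=1/(2\kappa)$, and let $z_{ij}$ be the square root of the current entry utility. At each step, choose an unplaced worker $i$ and a contest $j$ maximizing $z_{ij}-\lambda^2z_{ik}$, where $k$ is the other contest. Then $z_{ij}\ge z_{ik}$. If equality holds, both pairs are maximizers, and we follow GRAF's tie-breaking rule. So GRAF reproduces these choices. Workers who enter with zero utility come last and have no regret.

Suppose $i$ enters $j$ with positive utility, and let $l$ be the last worker to do so. Worker $l$ keeps their entry utility and has no regret, so assume $l\ne i$. We use four functions of the square root of a value:

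- $Z_j$ and $Z_k$ are the functions of Lemma 2 for the two contests at $i$'s turn.
- $Y(\theta)=(\theta-E_j/\theta)_+$, with $E_j$ the final level, is the square root of a member's final utility in $j$.
- $D$ is the function of Lemma 2 for the final participants of $k$.

On $[1,\sqrt\kappa]$, each has slope at most $2$, and at least $1/\kappa$ where it is positive. For each such function $F$, write $F(i)$ for its value at worker $i$, and put $\Delta F=F(i)-F(l)$.

We know that $Y(l)\ge D(l)$, that $Y(l)>0$, and that $Z_j$ is positive at both workers. The choice of $i$ gives $\Delta Z_j\ge\lambda^2\Delta Z_k$. We may assume $D(i)>0$, since otherwise $i$ has no regret.

*Case 1: $v_{ij}\ge v_{lj}$.* If $\Delta D\le0$, then $Y(i)\ge Y(l)\ge D(i)$. Otherwise $v_{ik}>v_{lk}$. Since $Z_k$ is positive wherever $D$ is, the slope bounds give

$$\Delta Y\ge\lambda\,\Delta Z_j\ge\lambda^3\Delta Z_k\ge\lambda^4\Delta D.$$

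Thus $Y(i)\ge D(l)+\lambda^4\Delta D\ge\lambda^4D(i)$.

*Case 2: $v_{ij}<v_{lj}$.* Then $\Delta Z_j<0$, so $\Delta Z_k<0$ and $v_{ik}<v_{lk}$. Now $D$ is positive at both workers, and

$$|\Delta Y|\le\lambda^{-1}|\Delta Z_j|\le\lambda|\Delta Z_k|\le|\Delta D|.$$

Thus $Y(i)\ge D(l)-|\Delta D|=D(i)$.

In both cases, $\alpha_i\le\lambda^{-8}=(2\kappa)^8$. ∎
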